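# The minimum number of pools of bounded size, and why random pooling does not reach it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ items is faulty with probability $\rho$, and a test counts the faulty items in a pool of at most $K$. How many non-adaptive tests are needed to find them all? Write the answer as $\alpha^*N$ and let $\sigma^2=\rho(1-\rho)$. For every $K\ge3$ we prove that $\alpha^*\ge 2/K$, with equality if and only if $(K-3)(\sigma+\sigma^4)+2(K-2)(\sigma^2+\sigma^3)\le1$. For large $K$ we determine $\alpha^*$ to leading order for all scalings of $\rho$ outside a discrete set of transition windows, and to third order at fixed $\rho$. The bounds are attained with polynomial-time reconstruction. Random and spatially coupled regular designs turn out to be suboptimal even under Bayes-optimal decoding: designs with many short cycles need fewer pools.

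## I. Introduction

Group testing saves tests by examining mixtures of items instead of single ones. In its linear, or quantitative, form a test reports how many members of the mixture are faulty. In genetic screening all pools are usually prepared in advance, and a pool can hold only a limited number of samples.

Zhang, Krzakala, Mézard and Zdeborová [1] studied this situation. They estimated the Bayes-optimal threshold of a random regular design and gave evidence that belief propagation reaches it on a spatially coupled design. They noted that the smallest possible number of pools of constant size was unknown. Their own upper and lower bounds differ by a factor of two for large pools.

Here we address that question over all designs and all decoders. Experience with error-correcting codes suggests that a good sparse design should look locally like a tree. We find that this is false for linear tests. With two pools per item, the widest range of $\rho$ is covered by a design in which every pool lies on a triangle. With large pools, a design built from affine planes beats every tree-like design whose items have a common degree, including both designs of [1].

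## II. Setting and related works

The signal $x\in\{0,1\}^N$ has independent entries with mean $\rho\in(0,1/2]$. A design is a binary $M\times N$ matrix $F$ with at most $K$ ones per row, and we observe $y=Fx$. The *degree* of an item is its number of pools.

Fix $K$ and $\rho$. A sequence of designs with $N\to\infty$ is *reliable* if some decoder returns $x$ with probability tending to one (w.h.p.). Its rate is $\alpha=\limsup M/N$, and $\alpha^*=\alpha^*(K,\rho)$ is the infimum of the reliable rates. A sequence is *tree-like* if its item–pool graphs have $o(N)$ cycles of each fixed length. Limits in $K$ are taken after the limit in $N$.

Logarithms are natural. Let $H(\rho)$ be the binary entropy and $H_K$ the entropy of $\mathrm{Bin}(K,\rho)$, and put
$$\sigma=\sqrt{\rho(1-\rho)},\qquad \lambda=K\rho,\qquad L_0=KH(\rho)/H_K .$$

Without a limit on pool size this is coin weighing [2], [3], whose leading-order threshold for random signals is known [4], [5]. Spatially coupled schemes with efficient decoders appear in [6], [7], with pools that grow with $N$. At constant pool size, [1] and [8] analyse particular ensembles. The first-moment estimate of [1] is $2H(\rho)/\log K$ for large $K$. This is the leading term of our Theorem 3, where the new content is the next two terms. For Boolean tests, size constraints are studied in [9], [10]. The rounding effect in Theorem 2 has a Boolean counterpart in [10].

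We borrow several ideas. Alternating cycles govern recovery of planted factors and matchings [11], [12], and [12] builds them from many disjoint alternating paths. Orthogonal signatures outperform random ones on Gaussian multiple-access channels [13], [14], and successive linear estimation attains the Gaussian mutual information [15]. Requiring typicality for all subsets of the faulty items, as in Section VI-B, follows [16].

## III. Three designs of pools

**Triangle design ${\cal D}_t$.** Take an even number of disjoint triangles. Attach $K-2$ half-edges to each vertex and match all half-edges uniformly at random. The resulting edges are called *links*. Vertices are pools, and all edges are items, so $M/N=2/K$. A few individual tests are added in Section VI-A.

**Random design ${\cal D}_r$.** Take $L$ independent uniform partitions of the items into pools of size $K$. The rate is $L/K$.

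**Affine design ${\cal D}_a$.** Let $q<K$ be prime and $k=K-q$. Split the items into blocks of size $b=q^2$, each identified with $\mathbb F_q^2$. In each block, the lines in $L$ fixed directions form $m=Lq$ pools. Call this $m\times b$ matrix $F_0$. Complete each pool with $k$ items drawn independently and uniformly from all $N$. Finally add three random partitions as in ${\cal D}_r$.

The expected number of pools with a repeated item is bounded, and we replace these by individual tests. The rate is $L/q+3/K$.

## IV. Upper and lower bounds on the number of pools

Define
$$\Lambda(\sigma)=(K-3)(\sigma+\sigma^4)+2(K-2)(\sigma^2+\sigma^3).$$

**Theorem 1.** *Let $K\ge3$. Then $\alpha^*\ge2/K$, with equality if and only if $\Lambda(\sigma)\le1$. No tree-like sequence of rate $2/K$ is reliable when $(K-1)\sigma>1$.*

In particular, $\alpha^*(3,\rho)=2/3$ for every $\rho$. Since
$$\Lambda\big(1/(K-1)\big)=1-(K-1)^{-3}-2(K-1)^{-4}<1, \tag{1}$$
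each $K\ge4$ has an interval of densities on which no tree-like design is optimal.

| Pool size $K$ | 4 | 5 | 6 |
|---|---|---|---|
| Largest $\rho$ with $\alpha^*=2/K$ | 0.1382 | 0.0692 | 0.0424 |
| Limit for tree-like designs | 0.1273 | 0.0670 | 0.0417 |

**Theorem 2.** *Let $K\to\infty$ with $\rho=\rho(K)$ arbitrary. If $L_0\to\infty$, then $K\alpha^*=(1+o(1))L_0$. If $L_0\to L_\infty<\infty$, all limit points of $K\alpha^*$ lie between $\lceil L_\infty\rceil$ and $\lfloor L_\infty\rfloor+1$. Thus $K\alpha^*\to\lceil L_\infty\rceil$ whenever $L_\infty$ is not an integer.*

**Theorem 3.** *Fix $\rho$ and let $K\to\infty$. Then*
$$\frac{H(\rho)}{\alpha^*}=\frac12\log(2\pi e\sigma^2K)+o\Big(\frac1{\log K}\Big).$$
*Every reliable tree-like sequence whose items have a common degree satisfies*
$$\frac{H(\rho)}{\alpha}\le\frac12\log(2\pi e\sigma^2K)-\frac{H(\rho)-o(1)}{2\log K}.$$

The rest of this section proves the lower bounds on the number of pools. Sections V and VI prove the upper bounds, with decoders that run in time polynomial in $N$.

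### A. Entropy bounds

For a reliable sequence and any set $I$ of items, Fano's inequality gives
$$|I|H(\rho)\le H(y\mid x_{I^c})+o(N). \tag{2}$$
Taking all items gives $K\alpha^*\ge L_0$.

*Rounding.* A nonnegative integer variable of mean $t$ has entropy at most $\psi(t)=(1+t)\log(1+t)-t\log t$. This function is increasing and concave.

Suppose that $L_0\to L_\infty<\infty$. Since $L_0\ge\lambda\log(1/\rho)/\psi(\lambda)$, we must have $\lambda\to0$. Then $H_K\sim\lambda\log(1/\lambda)$, so
$$L_0\sim\log(1/\rho)/\log(1/\lambda). \tag{3}$$
We may assume that $KM/N$ is bounded. Let $1\le d<L_\infty$, and let $I$ consist of the items of degree at most $d$. If $|I|\ge\varepsilon N$, then (2) and concavity give
$$|I|H(\rho)-o(N)\le M\psi(\rho d|I|/M)\le |I|\rho d\,[\log(1/\lambda)+O(1)].$$
This contradicts (3) for large $K$. Hence $KM\ge(1-\varepsilon)\lceil L_\infty\rceil N$, as Theorem 2 requires.

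*Fixed density.* An integer random vector with covariance $\Sigma$ has entropy at most $\frac12\log\det[2\pi e(\Sigma+I/12)]$, as one sees by adding uniform noise. If $\bar K$ is the mean pool size, it follows that
$$H(\rho)/\alpha\le\tfrac12\log[2\pi e(\sigma^2\bar K+1/12)]. \tag{4}$$
This gives the lower bound on $\alpha^*$ in Theorem 3.

Now let the design be tree-like with common degree $L$. Put $K'=K+1/(12\sigma^2)$, and let $B$ be the off-diagonal part of $FF^T/K'$. Then $\sigma^2FF^T+I/12\preceq\sigma^2K'(I+B)$, and
$$\operatorname{tr}B=0,\qquad \operatorname{tr}B^2\ge \frac{NL(L-1)}{K'^2},\qquad \operatorname{tr}B^3\le \frac{NL^3}{K'^3}+o(N).$$
The last bound holds because every term not arising from a single item involves a cycle of length four or six. Applying $\log(1+t)\le t-t^2/2+t^3/3$ to the eigenvalues of $B$ gives
$$\frac{H(\rho)}\alpha\le\frac12\log(2\pi e\sigma^2K')-\frac{L(L-1)}{4\alpha K'^2}+\frac{L^3}{6\alpha K'^3}.$$
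By (4), the second claim of Theorem 3 needs proof only when $\bar K\sim K$ and $\alpha\sim2H(\rho)/\log K$. In that case $L\sim\alpha K$, and the last two terms total $-(1+o(1))\alpha/4$, which is the claim.

### B. The bound $2/K$

A *null vector* is a nonzero $z\in\{0,\pm1\}^N$ with $Fz=0$. A null vector of weight $w$ forces error probability at least $\rho^w$. So for every fixed $R\ge4$, a reliable sequence eventually has no null vector of weight at most $R$.

Form a multigraph $G$ on the pools. Items of degree two are its edges, and items of degree one are *stubs*. A trail is a walk with distinct edges. Alternating signs turn any even closed trail, or any path joining two stubs, into a null vector.

Give each pool $K$ slots. Call a slot *free* if it is unused or holds an item of degree at least three. With $n_1$ stubs and item degrees $d_i$,
$$KM-2N=T-n_1,\qquad T=\#\{\text{unused slots}\}+\sum_{d_i\ge3}(d_i-2). \tag{5}$$

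A component with $t\ge2$ stubs contains $\lfloor t/2\rfloor$ edge-disjoint paths that pair stubs: take a pairing of least total length in a spanning tree. Such components therefore hold at most $3N/R$ stubs in all. Call a component *small* if it has exactly one stub and at most $R/4$ edges and stubs together. Then
$$n_1\le\#\{\text{small components}\}+7N/R. \tag{6}$$

The union of two distinct cycles that share a vertex contains an even closed trail. So the cycles of a small component are odd and vertex-disjoint. If it has $v$ vertices, it has at most $v-1+\lfloor v/3\rfloor$ edges. Its number $f$ of free slots thus satisfies
$$f\ge(K-2)v-2\lfloor v/3\rfloor+1\ge K-1. \tag{7}$$

Let each small component charge $1/f$ to each of its free slots. An unused slot pays at most $1/2$. An item of degree $d\ge4$ pays at most $d/(K-1)$. For an item of degree three there are four cases.

1. At most two of its slots lie in small components. It pays at most $2/(K-1)$.
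2. Its slots lie in three different small components. The item and three paths to the stubs form a null vector of weight at most $R$, so this cannot occur.
3. Its slots lie in one small component. It pays $3/f\le1$, and at most $3/5$ when $K\ge4$, by (7) with $v\ge3$.
4. Two slots lie in a small component $C$ and one in another small component $C'$. Add the item to $C$ as an edge. This creates no even closed trail, since such a trail and a path to the stub of $C'$ would form a short null vector. So (7) applies to the enlarged graph, and $f(C)\ge K+1$. The item pays at most $2/(K+1)+1/(K-1)$.

Each payer pays at most its contribution to $T$, and at most $3/4$ of it when $K\ge4$. By (5) and (6), $KM-2N\ge-7N/R$. This proves $\alpha^*\ge2/K$.

For $K\ge4$ we also get $KM-2N\ge T/4-7N/R$. Hence a reliable sequence of rate $2/K$ has $T,n_1=o(N)$. In other words, **all but $o(N)$ pools are filled by $K$ edges of $G$.**

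### C. Beyond the critical curve

Suppose that $\Lambda(\sigma)>1$, which forces $K\ge4$, and that $\alpha^*=2/K$. A diagonal argument gives a reliable sequence of rate $2/K$. We find many disjoint alternating trails in it and then show that reliability forbids them.

Choose $\theta<1$ such that $\tau=\theta\sigma$ satisfies $\Lambda(\tau)>1$. *Mark* each item independently with probability $\theta$. Fix a large integer $\ell$. In this subsection the constants $c,C>0$ do not depend on $\ell$ or $N$.

*Cells.* Put $g=2\ell+2$ and take $R\ge2g(g+1)$. The cycles of $G$ of length at most $R/2$ are odd and vertex-disjoint. A *cell* is either a cycle of length at most $g$ or a vertex on no such cycle. The remaining edges are *links*.

Contracting the cells gives a graph $\Gamma$ of girth greater than $g$. Indeed, a shorter cycle of $\Gamma$ would lift to a cycle of $G$ of length at most $R/2$ that contains a link. That cycle would either meet a cycle cell or be a cell itself, and both are impossible. All but $o(N)$ cells are *full*, meaning that all their slots hold edges.

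*Passages.* A *passage* enters a full cell by one link, follows $j\le3$ distinct edges of the cell, and leaves by another link. We identify the two directions of a complete turn around a triangle. Since the cycles are odd, a passage is determined by its two links and the parity of $j$.

Give a passage weight $\tau^{j+1}$. The total weight of the passages that enter a cell by a given link is
$$\Lambda_{\rm cell}=\begin{cases}(K-1)\tau&\text{for a vertex,}\\ \Lambda(\tau)&\text{for a triangle,}\\ (K-3)\tau+2(K-2)(\tau^2+\tau^3+\tau^4)&\text{for a longer cycle.}\end{cases}$$
All three exceed one, the first by (1).

*Routes.* A *route* $A$ consists of $\ell$ consecutive passages. It is a trail in $G$ and projects to a path in $\Gamma$. Let $\pi(A)$ be the product of $\tau^{j+1}/\Lambda_{\rm cell}$ over its passages. These factors sum to one at each full cell, both forwards and backwards. Hence $cM\le\sum_A\pi(A)\le CM$.

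Call a route *open* if its edges are marked and alternately faulty and correct. For a route with $n$ edges this has probability between $c\tau^n$ and $C\tau^n$. Select each open route independently with probability $\gamma\prod\Lambda_{\rm cell}^{-1}$, where $\gamma\le1$. The expected number selected is at least $c\gamma M$.

Suppose that two open routes $A\ne A'$ share an edge. By the girth bound, their paths in $\Gamma$ meet in a single subpath. At each interior cell of this subpath, the values of $x$ on the two links fix the parity of $j$, so the passages agree. The common edges therefore form one stretch of passages, possibly empty, together with at most seven more edges. Since $\Lambda_{\rm cell}\ge1$,
$$\Pr(A,A'\text{ selected})\le C\gamma^2\,\pi(A)\,\pi(A'\text{ outside the stretch}).$$
Given $A$, there are at most $C\ell^3$ choices for the stretch (or a shared edge), its direction and its position in $A'$. For each choice, the last factor sums to at most $C$. So the expected number of intersecting selected pairs is at most $C\gamma^2\ell^3M$.

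Take $\gamma$ to be a small multiple of $\ell^{-3}$, and discard the routes that intersect another. On average at least $cM/\ell^3$ remain, and never more than $KM$. So with probability bounded away from zero as $N\to\infty$, there are $t=\lfloor cM/(2\ell^3)\rfloor$ edge-disjoint open routes.

Flipping $x$ on these routes gives a signal $x'$ with
$$\|Fx'-Fx\|_1\le2t,\qquad P(x')\ge\rho^tP(x), \tag{8}$$
where $P$ is the prior. Moreover, $x'$ differs from $x$ on at least $t\ell$ items, all of them marked.

*Counting.* Call $x$ *good* if its posterior probability given $Fx$ is at least $1/2$. By reliability, $x$ is good w.h.p. Each outcome has at most two good signals. So for each integer vector $\Delta$,
$$\sum_{x\text{ good}}P(x)\,\#\{x':Fx'=Fx+\Delta,\ P(x')\ge\rho^tP(x)\}\le\rho^{-t}\sum_{x\text{ good}}\Pr(y=Fx+\Delta)\le2\rho^{-t}.$$
At most $\binom{2M+2t}{2t}\le(C\ell^6)^t$ vectors $\Delta$ have $\|\Delta\|_1\le2t$. The marks are independent of $x$. Hence the probability that $x$ is good and has a partner $x'$ as above is at most $2(C\ell^6\theta^\ell/\rho)^t$. For large $\ell$ this tends to zero, a contradiction.

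In a tree-like sequence only $o(N)$ cells are cycles, and we may treat them as not full. The same argument then needs only $(K-1)\sigma>1$. This proves the negative statements of Theorem 1.

## V. Signal recovery algorithms

For ${\cal D}_t$, reconstruction means finding a subgraph with prescribed degrees. Matching algorithms do this in polynomial time [17].

For the other designs we use two standard facts.

* For fixed $K$, $L\ge3$ and $\beta<L-1$, there is $\gamma>0$ such that w.h.p. every nonempty set $S$ of at most $\gamma N$ items of ${\cal D}_r$ meets more than $\beta|S|$ pools. This is the usual union bound for expansion [18].
* When $\beta=3L/4$, bit flipping recovers any binary vector of weight less than $\gamma N/2$ from its pool parities in linear time [19].

**Lemma 4.** *Suppose that designs of rate $\alpha$ allow recovery with a vanishing expected fraction of wrong items, by any decoder. Then every rate above $\alpha+5/K$ is reliable with linear-time decoding.*

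*Proof.* Take $\gamma$ for $L=5$ and $\beta=15/4$. Fix one of the given designs with expected error fraction below $\gamma/4$. Apply it to disjoint groups of items, and decode each group by table lookup. W.h.p. fewer than $\gamma N/2$ items are wrong. Five additional random partitions give the parities of the error vector, and bit flipping corrects it. ∎

**Lemma 5.** *If $L\ge3$, $\lambda\le1/4$ and $K\lambda^{L-1}\le1/4$, then ${\cal D}_r$ is reliable with linear-time decoding.*

*Proof.* We use peeling, in the spirit of [8]. If the known faulty items of a pool account for its result, its other items are correct. If a pool has one unknown item, that item is determined.

On the limiting tree, let $a_t$ and $b_t$ be the probabilities that a correct item and a faulty item, respectively, remain unknown after $t$ rounds using their $L-1$ child pools. Both are nonincreasing, and
$$a_{t+1}\le(\lambda b_t)^{L-1},\qquad b_{t+1}\le(Ka_t+\lambda b_t)^{L-1}.$$
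Thus $b_{t+2}\le b_t/2$, and both tend to zero. So w.h.p. peeling leaves a set $S$ of $o(N)$ items. Every pool that meets $S$ does so at least twice, so at most $L|S|/2$ pools meet it. By expansion, $S$ is empty. ∎

## VI. Performance of the designs

### A. Triangle design

Assume that $\Lambda(\sigma)\le1$. Test each link individually with probability $\varepsilon$. Also test every link that lies on a closed trail with at most $\ell_0$ links. The expected number of the latter is bounded. They include the loops, which we remove from their pools.

The difference of two signals with the same results decomposes into closed trails of untested items along which $x$ alternates. A triangle is odd, so such a trail has some number $\ell\ge1$ of links and consists of $\ell$ passages. A closed trail of even length $n$ alternates with probability $2\sigma^n$.

Suppose there are $D$ half-edges. The successive entry half-edges can be chosen in at most $D(D-2)\cdots(D-2\ell+2)$ ways. The passages from each have total weight at most $\Lambda(\sigma)$, using weights $\sigma^{j+1}$. The required links are present with probability $1/[(D-1)(D-3)\cdots(D-2\ell+1)]$. So the expected number of alternating untested closed trails with $\ell$ links is at most
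$$2(1-\varepsilon)^\ell\Lambda(\sigma)^\ell\prod_{i=0}^{\ell-1}\frac{D-2i}{D-2i-1}\le2(\ell+1)(1-\varepsilon)^\ell .$$
Only $\ell>\ell_0$ can occur. Let $\ell_0\to\infty$ slowly and then $\varepsilon\to0$. This completes the proof of Theorem 1.

### B. Random design

If $L_0\to L_\infty<\infty$, take $L=\lfloor L_\infty\rfloor+1$. By (3), $K\lambda^{L-1}=\lambda^L/\rho\to0$. Lemma 5 applies when $L\ge3$. When $L=2$ we have $K\sigma\to0$, and Theorem 1 applies.

Now let $L_0\to\infty$ and $L=\lceil(1+\varepsilon)L_0\rceil$. By Lemma 4, it suffices to exclude competitors at linear distance from $x$.

A partition reveals the weight of $x$. So a competitor removes $\delta N$ faulty items and adds $\delta N$ others. Put $u=\delta/\rho$ and $\mu=K\delta=\lambda u$. There are $e^{NS(\delta)+o(N)}$ competitors, where
$$S(\delta)=\rho H(u)+(1-\rho)H\Big(\frac{\delta}{1-\rho}\Big)\le\delta\Big[\log\frac1\rho+2\log\frac eu\Big]. \tag{9}$$
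Also $S(\delta)\le H(\rho)$, with equality only at $\delta=\sigma^2$.

We bound in two ways the probability that a competitor agrees with $x$ on one partition. First, condition on the positions of the faulty items, and let pool $a$ contain $D_a$ removed items. Up to a factor $e^{o(N)}$, the probability is at most
$$\frac{K^{\delta N}}{\binom{(1-\rho)N}{\delta N}\prod_aD_a!}\le(2\mu)^{\delta N}. \tag{10}$$

Second, consider $j$ independent variables, each equal to $1$ and to $-1$ with probability $\delta$, and to $0$ otherwise. For large $j$, their sum takes any given value with probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-2\delta(1-\cos\omega)|^j\,d\omega\le(1+cj\delta)^{-1/2}, \tag{11}$$
where $c>0$ is absolute. A random partition is independent sampling conditioned on an event of polynomial probability.

So the agreement probability is at most $\exp[-NE(\mu)/K+o(N)]$, where
$$E(\mu)=\max\Big\{\mu\log\frac1{2\mu},\ \frac12\log(1+c\mu)\Big\}.$$
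We need $LE(\mu)/K>S(\delta)$ for all $0<u\le1$. Passing to subsequences leaves three cases.

*Case $\lambda\to0$.* Here (3) holds, and $LE/K\ge L\delta[\log(1/(2\lambda))+\log(1/u)]$. This exceeds (9) for large $K$.

*Case $\lambda\to\infty$.* Here $L/K\ge(2+\varepsilon)H(\rho)/\log\lambda$ and $S/H(\rho)\le\min\{1,3u\log(e/u)\}$. Fix a small $u_0$. The required inequality follows from these four estimates:

* for $u\ge u_0$, $E\ge\frac12\log\lambda-O(1)$;
* for $\lambda^{-1/2}\le u\le u_0$, $E\ge\frac14\log\lambda-O(1)$;
* for $\lambda^{-2}\le u\le\lambda^{-1/2}$, $E\ge u\sqrt\lambda$, by concavity of the logarithm;
* for $u\le\lambda^{-2}$, $E\ge\frac13\lambda u\log(1/u)$.

*Case $\lambda\to\lambda_0\in(0,\infty)$.* Now $\rho\to0$ and $L$ has order $\log(1/\rho)$. For $u$ below a small constant $u_0$, the bound $L\delta\log(1/(2\lambda u))$ exceeds (9).

For $u\ge u_0$ we keep the factorials in (10). Fix the removed set and a cutoff $D_0$, and consider $\sum_a\log(\min(D_a,D_0)!)$ over all $M$ pools. Expose the positions of the removed items one at a time. By Azuma's inequality, this sum falls $\varepsilon'M$ below its mean with probability at most $e^{-c'L\rho N}$, where $c'>0$ depends only on $\varepsilon'$, $D_0$ and $\lambda_0$. Since $L\to\infty$, w.h.p. this happens for none of the $2^{\rho N+o(N)}$ removed sets.

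Each $D_a$ is asymptotically Poisson with mean $\mu$. Taking $D_0$ large and $\varepsilon'$ small, (10) lets us replace $E(\mu)$ by $h(\mu)-o(1)$, where
$$h(\mu)=\mu\log(e/\mu)+\mathbb E\log(\mathrm{Po}(\mu)!)$$
is the Poisson entropy. This function is concave, so $h(\lambda u)\ge uh(\lambda)$. Since $H_K=h(\lambda)+o(1)$ and $S(\delta)\le(1+o(1))uH(\rho)$, the union bound succeeds. This completes the proof of Theorem 2.

### C. Affine design

Fix $\rho$, $\varepsilon>0$ and a small $\eta>0$. Choose a prime $q\sim(1-\eta)K$. Let $L$ be the least integer such that $\alpha=L/q=m/b$ satisfies
$$H(\rho)/\alpha\le\tfrac12\log(2\pi e\sigma^2K)-\varepsilon/\log K. \tag{12}$$
Thus $\alpha\sim2H(\rho)/\log K$. We show that ${\cal D}_a$ allows a vanishing fraction of errors. Lemma 4 then gives $\alpha^*\le\alpha+8/K$, which proves Theorem 3.

Below, $C$ depends only on $\rho$, while constants in $O(\cdot)$ may also depend on $\eta$. A hat denotes standardization to mean zero and variance one. Let $X$ be the signal on one block. We use the expansion $H_j=\frac12\log(2\pi e\sigma^2j)+O(1/j)$ [20].

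**Lemma 6.** *Let $\eta K/3\le j\le K$. Let $W$ have independent $\mathrm{Bin}(j,\rho)$ entries, independent of $X$. Then*
$$H(F_0X+W)=m\big[\tfrac12\log(2\pi e\sigma^2(q+j))+O(\alpha^2)\big].$$

The error is of order $\alpha^2$ per pool, whereas a tree-like design loses $\alpha/4$. This is the source of the gain.

*Proof.* The upper bound is $mH_{q+j}$. For the lower bound we write the entropy as $mH_j+I(X;F_0X+W)$ and bound the mutual information.

Mean-zero functions that are constant on the lines of different directions are orthogonal. Hence $\Pi=F_0^TF_0/q-L\mathbf 1\mathbf 1^T/q^2$ is a projection of rank $m'=L(q-1)$. Write $\Pi=U^TU$ with $UU^T=I$. The columns $u_i$ of $U$ satisfy
$$\|u_i\|^2\le\alpha,\qquad |\langle u_i,u_l\rangle|\le1/q\quad(l\ne i).$$
The matrix $V=F_0U^T/\sqrt q$ has orthonormal columns. Applying $V^T/(\sigma\sqrt q)$ to the centred observation gives $U\hat X+\sqrt\nu\,V^T\hat W$, where $\nu=j/q$.

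Give the items independent uniform labels $t_i\in[0,1]$, and reveal them in decreasing order of label. Put
$$\Sigma_i=\nu I+\sum_{t_l<t_i}u_lu_l^T,\qquad v_i=\Sigma_i^{-1}u_i,\qquad s_i=\langle v_i,u_i\rangle=O(\alpha).$$
The determinants telescope, so
$$\sum_i\log(1+s_i)=m'\log(1+1/\nu). \tag{13}$$
Subtract the revealed items and take the inner product with $v_i$. This gives $T_i=s_i\hat X_i+Z_i$, where $Z_i$ is independent of $X_i$ and has variance $s_i$. For fixed labels, the chain rule bounds the mutual information below by $\sum_iI(X_i;T_i)$.

Let $\phi(z)=\log\mathbb E\exp(\hat X_iz-s_i\hat X_i^2/2)$. The variational formula for relative entropy gives
$$I(X_i;T_i)\ge s_i/2-\mathbb E\phi(T_i).$$
If $Z_i$ were Gaussian, the right side would be the mutual information of a scalar Gaussian channel with signal-to-noise ratio $s_i$. For a bounded input of unit variance this equals $s_i/2-s_i^2/4+O(s_i^3)$ [21], that is, $\frac12\log(1+s_i)+O(\alpha^3)$.

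Since $|\phi'''|\le C$, replacing the independent summands of $Z_i$ by Gaussians one at a time costs at most
$$C\sum_{l\ne i}|\langle v_i,u_l\rangle|^3+O(K^{-1/2}). \tag{14}$$
To bound this, write $v_i=u_i/(\nu+t_i)+e_i$. Then $\|e_i\|$ is $O(1)$ times the norm of
$$(\Sigma_i-(\nu+t_i)I)u_i=\sum_{l\ne i}(\mathbf 1_{t_l<t_i}-t_i)\langle u_l,u_i\rangle u_l-t_i\|u_i\|^2u_i .$$
Given $t_i$, the terms of the sum are independent and centred. Hence $\mathbb E\|e_i\|^2=O(\alpha^2)$. Also $\|e_i\|=O(\sqrt\alpha)$ always. Therefore
$$\mathbb E\sum_l|\langle e_i,u_l\rangle|^3\le\sqrt\alpha\,\mathbb E\|e_i\|^3=O(\alpha^3),\qquad \sum_{l\ne i}|\langle u_i,u_l\rangle|^3\le\alpha/q.$$
So (14) has mean $O(\alpha^3)$. Summing over the $b=m/\alpha$ items and using (13) proves the lemma. ∎

*The decoder.* From now on $j=k$ and $Y=F_0X+W$. For a signal $x'$, let $w'$ list the contributions of the randomly added items to the pools. Call $x'$ *typical* if the empirical law of $(x',w')$ over the $n=N/b$ blocks is within $n^{-1/3}$ of the law of $(X,W)$. The true signal is typical w.h.p. The decoder returns any typical solution of $Fx'=y$.

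As before, a competitor has the same weight as $x$. Write its parameter as $\delta=\sigma^2(1-\kappa)$, so that $\kappa$ is its correlation with $x$.

*Competitors with $|\kappa|>\rho/2$.* If $0<\delta\le K^{-4}$, the three partitions exclude them by (10), because $3\delta\log(1/(2K\delta))>S(\delta)$. For larger $\delta$, by (11) it suffices that
$$\tfrac\alpha2\log(1+ck\delta)>S(\delta).$$
Fix a small $\delta_0$.

* On $[K^{-4},K^{-1/2}]$, the left side is at least $\alpha\delta\sqrt K$, while $S=O(\delta\log K)$.
* On $[K^{-1/2},\delta_0]$, it is at least $H(\rho)/2-o(1)$, while $S$ is small.
* Above $\delta_0$, it is $H(\rho)-o(1)$, while $S$ stays a fixed amount below $H(\rho)$.

*Competitors with $|\kappa|\le\rho/2$.* Given $x$ and $x'$, the pairs $(w_a,w'_a)$ are independent. Their law $Q_\kappa$ is that of a sum of $k$ Bernoulli pairs with correlation $\kappa$. Classify $(x,x',w,w')$ by its joint empirical law over the blocks. There are polynomially many classes. Each typical class contributes at most $e^{n\Phi+o(n)}$ to the first moment, where
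$$\Phi=H(X,X',W,W')-H(X)+\sum_{a=1}^m\mathbb E\log Q_\kappa(W_a,W_a').$$
By compactness and upper semicontinuity, it suffices to prove $\Phi<0$ for every coupling of two copies of $(X,W)$ such that
$$F_0X+W=F_0X'+W'=Y,\qquad \kappa=\frac1b\sum_i\mathbb E\hat X_i\hat X_i'\in[-\rho/2,\rho/2].$$

Put $J=I(X;X'\mid Y)/m$ and $\chi=\frac1m\sum_a\mathbb E\hat W_a\hat W'_a$. The chain rule gives
$$H(X,X',W,W')=2H(X)+2H(W)-H(Y)-mJ .$$

The four probabilities of the Bernoulli pair are bounded below. So the lattice local limit theorem [22] gives, uniformly,
$$k\sigma^2Q_\kappa(w,w')\le\varphi_\kappa(\hat w,\hat w')+Ck^{-1/2},$$
where $\varphi_\kappa$ is the standard bivariate normal density with correlation $\kappa$. Use $\log(1+t)\le t^p/p$ with a small fixed $p>0$. Since $\hat W_a$ and $\hat W_a'$ are sub-Gaussian, $\mathbb E\varphi_\kappa^{-p}\le C$. The additive error therefore contributes only $O(k^{-p/2})$ to the expected logarithm, and
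$$\frac1m\sum_a\mathbb E\log Q_\kappa(W_a,W_a')\le-\log(2\pi e\sigma^2k)+\kappa\chi+C\kappa^2+O(\alpha^2).$$
Together with Lemma 6 and (12), this yields
$$\Phi/m\le-\varepsilon/\log K-J+\kappa\chi+C\kappa^2+O(\alpha^2). \tag{15}$$
It remains to bound $\kappa$ and $\chi$ in terms of $J$.

For $\kappa$, let $\xi_i=\mathbb E[\hat X_i\mid Y,X_{<i}]$ and define $\xi_i'$ in the same way from $X'$. Then
$$\mathbb E\hat X_i\hat X'_i=\mathbb E(\hat X_i-\xi_i)\hat X_i'+\mathbb E\xi_i(\hat X'_i-\xi'_i)+\mathbb E\xi_i\xi_i'.$$
By Pinsker's inequality, the square of the first term is at most $C\,I(X_i;X'\mid Y,X_{<i})$. These informations sum to $mJ$. The second term is bounded in the same way, with $X$ and $X'$ exchanged. Pinsker's inequality also gives
$$\sum_i\mathbb E\xi_i^2\le C\,I(X;Y)=C\,[H(Y)-H(W)]\le Cm\log(1/\eta),$$
and likewise for $\xi'$. By Cauchy–Schwarz,
$$|\kappa|\le C\big(\sqrt{\alpha J}+\alpha\log(1/\eta)\big). \tag{16}$$

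For $\chi$, split $W=W^1+W^2$ into independent binomial vectors with $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ trials. Given $W$, draw the split independently of everything else. Since $W'$ is a function of $(Y,X')$, data processing and Lemma 6 give
$$I(W^1;W')\le I(W^1;Y)+mJ=H(Y)-H(F_0X+W^2)+mJ\le m(\eta+J).$$
The entries of $W^1$ are independent, so $\sum_aI(W^1_a;W'_a)$ obeys the same bound. They are sub-Gaussian after standardization, so the variational formula gives $(\mathbb E\hat W^1_a\hat W'_a)^2\le C\,I(W_a^1;W_a')$. Finally, $\mathbb E[\hat W_a^1\mid W]=\sqrt{\lceil k/2\rceil/k}\,\hat W_a$. Hence
$$|\chi|\le C(\sqrt\eta+\sqrt J). \tag{17}$$

For large $K$, (16), (17) and the inequality of arithmetic and geometric means imply
$$\kappa\chi+C\kappa^2\le J+C\alpha\sqrt\eta\log(1/\eta)+O(\alpha^2).$$
Choose $\eta$ small in terms of $\varepsilon$ and $\rho$, and then $K$ large. The right side of (15) is then negative. This completes the proof of Theorem 3.

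## VII. Conclusion

For noiseless linear tests on pools of at most $K$ items, we have found exactly when $2N/K$ pools suffice, and shown that asymptotically fewer never do. For large $K$ the optimal number of pools per item is the entropy bound $L_0$ rounded up, outside the windows where $L_0$ tends to an integer. At fixed density, affine designs meet the entropy bound more closely than any tree-like design with a common item degree. So the Bayes-optimal threshold of random pooling, which spatial coupling is designed to reach, is not the limit of the problem.

The gain over random pooling is small, and the constants in the decoder of Lemma 4 are large. The exact value of $\alpha^*$ at finite $K$ beyond the critical curve remains open, as do the transition windows and the effect of the matrix noise considered in [1].

## References

[1] P. Zhang, F. Krzakala, M. Mézard, L. Zdeborová, "Non-adaptive pooling strategies for detection of rare faulty items," arXiv:1302.0189.

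[2] P. Erdős, A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

[3] B. Lindström, "On a combinatory detection problem I," *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

[4] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, M. I. Jordan, "Decoding from pooled data: sharp information-theoretic bounds," *SIAM J. Math. Data Sci.*, 2019.

[5] J. Scarlett, V. Cevher, "Phase transitions in the pooled data problem," *NeurIPS*, 2017.

[6] M. Hahn-Klimroth, N. Müller, "Near optimal efficient decoding from pooled data," arXiv:2108.04342.

[7] N. Tan, P. Pascual Cobo, R. Venkataramanan, "Quantitative group testing and pooled data in the linear regime with sublinear tests," arXiv:2408.00385.

[8] M. M. Mashauri, A. Graell i Amat, M. Lentmaier, "Low-density parity-check codes and spatial coupling for quantitative group testing," *ISIT*, 2023.

[9] V. Gandikota, E. Grigorescu, S. Jaggi, S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429.

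[10] O. Gebhard et al., "Near optimal sparsity-constrained group testing: improved bounds and algorithms," arXiv:2004.11860.

[11] G. Sicuro, L. Zdeborová, "The planted $k$-factor problem," *J. Phys. A*, 2021.

[12] J. Ding, Y. Wu, J. Xu, D. Yang, "The planted matching problem: sharp threshold and infinite-order phase transition," *Probab. Theory Relat. Fields*, 2023.

[13] M. Rupf, J. L. Massey, "Optimum sequence multisets for synchronous code-division multiple-access channels," *IEEE Trans. Inf. Theory*, 1994.

[14] S. Verdú, S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, 1999.

[15] M. K. Varanasi, T. Guess, "Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel," *Asilomar Conf.*, 1997.

[16] J. Scarlett, V. Cevher, "Phase transitions in group testing," *SODA*, 2016.

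[17] L. Lovász, M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[18] T. Richardson, R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[19] M. Sipser, D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[20] P. Jacquet, W. Szpankowski, "Entropy computations via analytic depoissonization," *IEEE Trans. Inf. Theory*, 1999.

[21] D. Guo, Y. Wu, S. Shamai, S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[22] R. N. Bhattacharya, R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.
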